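# Two Rates Are Enough: Limits of Automated Verification of Tensor Graph Rewrites

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor compilers rely on graph rewrites that must hold at every rank and size. TensorRight verifies such a rewrite by bounding the ranks that need checking and sending the fixed-rank obligations to an SMT solver. We show that, over unbounded integers, no solver can complete this second step, even for rules that have no precondition and only move data. The obstacle is the *rates* of a rule, meaning its slice strides and pad dilations.

Two rate variables make validity undecidable at rank one, in two small fragments. The first consists of the compositions of five vector operations: append a zero, reverse, take the first element, dilate by $p$, and take every $q$-th element. The second uses only the `pad` operator, with affine and possibly negative edge paddings. It stays undecidable when both dilations are powers of two.

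The number two is optimal. For rules without reductions or `iota`, with one rate variable per rank class and otherwise linear integer arithmetic, validity at all ranks and sizes is coNP-complete.

## 1 Introduction

Tensor compilers such as XLA simplify programs by replacing one subgraph with another. A replacement rule is written once and then applied to tensors of any rank and size. Arora et al. [1] introduced TensorRight to verify rules automatically in this generality. It computes a sufficient rank for each class of axes, and asks an SMT solver to prove the rule at the ranks up to that bound. Sizes and attributes remain unbounded integers.

How close can this approach come to a decision procedure? The full rule language is undecidable for an uninteresting reason: a user can write an arbitrary polynomial in a precondition. The relevant question concerns the arithmetic that the operators themselves introduce. A strided `slice` multiplies an index by its stride, and a `pad` with interior padding divides an index by its dilation. We call these multipliers *rates*. They are central to the main case study of [1], which generalizes a rule that XLA's developers had restricted in order to avoid composing interior paddings. We determine how many rate variables a complete verifier can allow.

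**Lower bounds.** A sequence of data-movement operators has no loops or branches, and it cannot add two computed indices. We show that it can nevertheless test prescribed digits of $p^k$ in base $q$, and that such tests encode Diophantine equations. A second construction uses only `pad`, with rates that are powers of two.

**Upper bound.** With one rate variable, a rank-$r$ instance still has $r$ independent multipliers, one per axis. In the absence of reductions and `iota`, the axes interact only through Boolean conditions. Each axis can then be handled in a decidable arithmetic.

Our results are as follows.

- Equivalence of compositions of five fixed vector operations, whose only parameters are two rates, is undecidable (Theorem 3).
- One fixed rule built from `pad` alone has undecidable validity as a function of a single constant in it. It has two dilation variables and affine edge paddings, and the result holds whether or not the dilations are restricted to powers of two (Theorem 6).
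- Validity is coNP-complete for rules without reductions or `iota` that have one rate variable per rank class and otherwise linear integer arithmetic (Theorem 7).

The idea of packing many unknowns into two numbers is not new [2, 4, 8, 12]. Our contribution is that it survives these severe restrictions. Section 7 gives the comparison.

## 2 Background and Motivation

### 2.1 Preliminaries

We use the language and semantics of [1]. The axes of a tensor are grouped into *aggregated axes*, each of which stands for any positive number of axes. Aggregated axes in the same *rank class* have equally many axes, matched by fixed bijections. An attribute variable holds one integer per axis. A *fold* asserts that a predicate holds on every axis of a class.

A rule is *valid* if, whenever its precondition holds and its left side is well-formed, its right side is well-formed and denotes the same tensor. This is required for all ranks, sizes, attributes and inputs.

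Our lower bounds use three operators. On a vector of length $n$ they act as follows.

- $\mathsf{pad}_\rho(l,h)$ inserts $\rho-1$ zeros between adjacent entries, then adds $l$ zeros at the front and $h$ at the back. Negative amounts remove entries. It is well-formed if $\rho\ge1$ and the new length $\rho(n-1)+1+l+h$ is nonnegative.
- $\mathsf{slice}(s,e,\rho)$ keeps the entries at positions $s,s+\rho,\dots$ below $e$. It is well-formed if $0\le s\le e\le n$ and $\rho\ge1$.
- $\mathsf{reverse}$ reverses the vector.

A *chain* is a composition of these operators, written in order of application. A *chain rule* has no precondition and rewrites one chain into another. Both are applied to the same input, which has one aggregated axis.

**Lemma 1.** *A chain rule is valid if and only if it is valid at rank one.*

*Proof.* At rank $r$, an operator is well-formed exactly when it is well-formed on each axis. An output entry is copied from the input if this is so on every axis, and is zero otherwise. Hence each operator, and therefore each chain, is the tensor product of its $r$ rank-one instances as a linear map. Equal factors have equal products. The converse is immediate. ∎

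Thus the rank bound is already optimal for chain rules. Any remaining difficulty lies in a single fixed-rank obligation.

We reduce from the following theorem of Davis, Putnam, Robinson and Matiyasevich [11]. *Every recursively enumerable set $E\subseteq\mathbb N$ is the set of first coordinates of the roots of some integer polynomial.* Throughout, roots have nonnegative integer coordinates. In particular, having no root is a $\Pi^0_1$-complete property of polynomials.

### 2.2 Need for Large Rates

Consider the chain
$$\mathsf{Mul}(\rho,x,y)=\mathsf{pad}_1(x,0)\;\mathsf{pad}_\rho(0,0)\;\mathsf{slice}(y,y+1,1),$$
with $x\ge0$, applied to a one-entry vector $[v]$. It moves $v$ to position $x$, then to position $\rho x$, and finally reads position $y$. When well-formed, it returns $[v]$ if $y=\rho x$ and $[0]$ otherwise.

The six-operator rule
$$\mathsf{Mul}(q,q,y)\;\mathsf{Mul}(p,p,61y+1)\ \Longrightarrow\ [0]$$
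therefore has a counterexample with rates $p,q$ exactly when $p^2=61q^2+1$. The least positive solution of this Pell equation is $p=1766319049$, $q=226153980$. The rule is invalid, but it passes every test with rates below $10^9$.

### 2.3 Key Observation

It suffices to follow one nonzero entry $v$, the *token*. Write $\langle L,R\rangle$ for the vector consisting of $L$ zeros, then $v$, then $R$ zeros. The definitions in §2.1 give the following transitions, where $n=L+R+1$.

| Operator | Token survives if and only if | New state |
|---|---|---|
| $\mathsf{pad}_\rho(l,h)$ | $\rho L+l\ge0$ and $\rho R+h\ge0$ | $\langle \rho L+l,\ \rho R+h\rangle$ |
| $\mathsf{slice}(0,n,\rho)$ | $\rho$ divides $L$ | $\langle L/\rho,\ \lfloor R/\rho\rfloor\rangle$ |
| $\mathsf{slice}(0,1,1)$ | $L=0$ | $\langle0,0\rangle$ |
| $\mathsf{reverse}$ | always | $\langle R,L\rangle$ |

For $\rho\ge1$, a step that the token survives is well-formed. Once the token is lost, every later entry is zero.

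The second row is the useful one. A strided slice discards a base-$\rho$ digit of $R$, while it tests a digit of $L$. Reversal lets a chain choose between discarding and testing.

## 3 Representation of Equations by Digit Tests

**Definition 1.** A *digit test* is a tuple $(k,i,l,c)\in\mathbb N^4$ with $k\ge1$. A number $z\ge0$ *passes* it in base $b\ge2$ if
$$\lfloor z^k/b^i\rfloor+c\equiv0\pmod{b^l}.$$
We write $\mathrm{dig}_i(z)=\lfloor z/b^i\rfloor\bmod b$.

The outcome of a test depends only on $z\bmod b^{i+l}$. A test compares a block of digits with a constant, and never with another block.

**Lemma 2.** *From an integer polynomial $f$ one can compute a finite nonempty set $\mathcal T$ of digit tests and an integer $W\ge1$ such that, in every base $b\ge2$:*

*(a) if $z$ passes all of $\mathcal T$, then $f$ has a root $x$ with $x_1=\mathrm{dig}_W(z)$;*

*(b) if $x$ is a root of $f$ with all coordinates below $b$, then some $z\ge1$ passes all of $\mathcal T$ and has $\mathrm{dig}_W(z)=x_1$.*

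The digits of $z$ store the unknowns and the coefficients of a polynomial derived from $f$. They are placed so that one block of a power of $z$ holds a multiple of that polynomial's value. The proof is in Appendix A.1.

## 4 Undecidability of Rewrite Rules

### 4.1 Rules with Five Operations

Consider the following operations, each of which maps nonempty vectors to nonempty vectors.

| Letter | Meaning | Operator |
|---|---|---|
| $\mathsf A$ | append a zero | $\mathsf{pad}_1(0,1)$ |
| $\mathsf D$ | dilate by $p$ | $\mathsf{pad}_p(0,0)$ |
| $\mathsf S$ | `x[::q]` | $\mathsf{slice}(0,n,q)$, where $n$ is the operand's length |
| $\mathsf F$ | `x[::-1]` | $\mathsf{reverse}$ |
| $\mathsf H$ | `x[:1]` | $\mathsf{slice}(0,1,1)$ |

For example, the word $\mathsf{HAFH}$ always returns $[0]$.

**Theorem 3.** *It is $\Pi^0_1$-complete to decide whether two words over $\{\mathsf A,\mathsf D,\mathsf S,\mathsf F,\mathsf H\}$ agree on all nonempty vectors for all $p,q\ge1$. This holds even if the first word begins and ends with $\mathsf H$ and the second is $\mathsf{HAFH}$. In particular, validity of chain rules is undecidable.*

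*Proof.* Words denote linear maps, so a disagreement is witnessed by $p$, $q$ and a standard basis vector. This gives membership in $\Pi^0_1$.

For a digit test $\tau=(k,i,l,c)$, define
$$w_\tau=\mathsf A\,\mathsf D^k\,\mathsf S^i\,\mathsf A^c\,\mathsf F\,\mathsf S^l\,\mathsf F\,\mathsf H .$$
Let $m=\lfloor p^k/q^i\rfloor+c$. The token moves as follows:
$$\langle0,0\rangle\xrightarrow{\mathsf A\mathsf D^k}\langle0,p^k\rangle\xrightarrow{\mathsf S^i\mathsf A^c}\langle0,m\rangle\xrightarrow{\mathsf F}\langle m,0\rangle\xrightarrow{\mathsf S^l}\langle m/q^l,0\rangle\xrightarrow{\mathsf{FH}}\langle0,0\rangle .$$
Only $\mathsf S^l$ can lose the token, and it does so exactly when $q^l\nmid m$. Thus, for $q\ge2$, the token returns to $\langle0,0\rangle$ if $p$ passes $\tau$ in base $q$, and is lost otherwise.

Similarly, $\mathsf{ASF}$ sends $\langle0,0\rangle$ to $\langle\lfloor1/q\rfloor,0\rangle$. So $\mathsf{ASFH}$ keeps the token exactly when $q\ge2$.

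Given $f$, take $\mathcal T$ from Lemma 2 and put
$$w=\mathsf H\;\mathsf{ASFH}\prod_{\tau\in\mathcal T}w_\tau .$$
On input $X$, this word returns $[X[0]]$ if $q\ge2$ and $p$ passes all of $\mathcal T$ in base $q$. Otherwise it returns $[0]$. By Lemma 2, it agrees with $\mathsf{HAFH}$ for all $X,p,q$ exactly when $f$ has no root. Both words are ill-formed on the empty vector, so Lemma 1 gives the statement about chain rules. ∎

### 4.2 Rules with Padding Alone

Theorem 3 relies on the freedom to choose the base-$q$ digits of $p$. That freedom disappears when both rates are powers of two, as is common in practice. We recover it by reading digits in base $p-1$, using a standard fact proved in Appendix A.2.

**Lemma 4.** *For all odd $b\ge3$ and all $z,N\ge0$, there is $k\ge1$ with $(1+b)^k\equiv1+bz\pmod{b^{N+1}}$.*

**Definition 2.** A *two-rate system* is a finite list of equations $\rho_ju_j=\ell_j(y)$ in unknowns $y\in\mathbb N^m$. Here $\rho_j\in\{1,p,q\}$, $u_j\in\{1,y_1,\dots,y_m\}$, and $\ell_j$ is affine with integer coefficients.

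**Lemma 5.** *From an integer polynomial $f$ one can compute a two-rate system and an integer $N\ge0$ such that:*

*(a) if $y$ solves the system for some $p,q\ge1$, then $f$ has a root $x$ with $x_1=y_1$;*

*(b) for every root $x$ of $f$ there are $p=2^s$ and $q=p^k$, with $s,k\ge1$, and a solution $y$ with $y_1=x_1$ and all $y_i\le(pq)^N$.*

*Proof.* Write $b=p-1$. An affine equation $\ell=0$ can be written as $1\cdot1=1+\ell$. If $u$ is an unknown or $1$, then $b^ju$ can be named by a fresh unknown $u^{(j)}$, using $u^{(0)}=u$ and
$$p\,u^{(h)}=u^{(h)}+u^{(h+1)}\qquad(0\le h<j).$$
We use these abbreviations freely.

Take $\mathcal T$ and $W$ from Lemma 2, and let $d$ be the largest exponent $k$ in $\mathcal T$. The system begins with
$$b=2+w,\qquad \zeta_0=1,\qquad q\zeta_j=\zeta_j+b\zeta_{j+1}\quad(0\le j<d).\tag{1}$$
These equations say that $b\ge2$, that $z=(q-1)/b$ is an integer, and that $\zeta_j=z^j$.

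For each $(k,i,l,c)\in\mathcal T$, we add fresh unknowns $r,r',t$ and the equations
$$\zeta_k+c\,b^i=r+b^{i+l}t,\qquad b^i=r+1+r'.\tag{2}$$
They are solvable exactly when $z$ passes that test in base $b$.

Finally, again with fresh $r,r',r'',t$, we add
$$\zeta_1=r+b^Wy_1+b^{W+1}t,\qquad b^W=r+1+r',\qquad b=y_1+1+r''.\tag{3}$$
These are solvable exactly when $y_1=\mathrm{dig}_W(z)$. Part (a) now follows from Lemma 2(a).

For (b), choose $b=2^s-1\ge3$ larger than every coordinate of $x$, and take $z_0$ from Lemma 2(b). Let $N_0$ be the maximum of $W+1$ and the numbers $i+l$ in $\mathcal T$. Lemma 4 gives $q=p^k$ with $z=(q-1)/b\equiv z_0\pmod{b^{N_0}}$. Hence $z$ passes $\mathcal T$ and $\mathrm{dig}_W(z)=x_1$, so (1)–(3) have a solution with $y_1=x_1$.

Every unknown, including the auxiliary ones, is at most the left side of an equation in (1)–(3). Let $c^*$ be the largest $c$ in $\mathcal T$. Since $z\le q$ and $b\le p$, each left side is at most $q^d+(c^*+1)p^{N_0}$. As $pq\ge2$, we may take $N=d+N_0+c^*+2$. ∎

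One obstacle remains. A pad tests only lower bounds on $L$ and $R$, so it does not directly test an equation. We instead amplify any excess left by one equation until no later subtraction can remove it. A single comparison at the end then checks all the equations.

**Theorem 6.** *For every recursively enumerable $E\subseteq\mathbb N$ there is a fixed chain rule $\mathcal R[a]$, containing a numerical constant $a$, with the following properties.*

1. *Its only operator is `pad`, and every dilation is $1$, $p$ or $q$. Edge paddings are affine in $a$, the input size and the attribute variables, and may be negative.*
2. *If $a\in\mathbb N\setminus E$, then $\mathcal R[a]$ is valid.*
3. *If $a\in E$, then $\mathcal R[a]$ has a rank-one counterexample in which $p$ is a power of two and $q$ is a power of $p$.*

*For undecidable $E$, validity of $\mathcal R[a]$ is therefore undecidable, with or without the restriction to power-of-two dilations.*

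*Proof.* Choose $f$ so that $E$ is the set of first coordinates of its roots. Apply Lemma 5 and fix $y_1=a$. The other $y_i$ become attribute variables, ranging over $\mathbb Z$.

Let the integer $\kappa\ge1$ bound the absolute values of all coefficients and constant terms of the $\ell_j$. Put
$$\sigma=\kappa\Big(1+\sum_i y_i\Big),\qquad N'=N+\kappa(m+1),\qquad \Lambda=(pq)^{N'} .$$
For $y\ge0$ we have $\ell_j(y)\le\sigma$. The solutions in Lemma 5(b) satisfy $\sigma\le\kappa(m+1)(pq)^N<\Lambda$.

Let $\mathsf{Amp}$ consist of $N'$ copies of $\mathsf{pad}_p(0,0)\,\mathsf{pad}_q(0,0)$. It sends $\langle L,R\rangle$ to $\langle\Lambda L,\Lambda R\rangle$, and its well-formedness forces $p,q\ge1$. For an input $X$ of length $n$, the left side of the rule has four stages.

*Stage 1: create the token.* Apply $\mathsf{pad}_1(0,1-n)$. The result is $[X[0]]$, or $[0]$ if $n=0$. If this entry is zero, all later entries are zero. Otherwise the state is $\langle0,0\rangle$.

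*Stage 2: check signs.* For each $i$, apply $\mathsf{pad}_1(y_i,0)\,\mathsf{pad}_1(-y_i,0)$. The token survives exactly when $y\ge0$, and it returns to $\langle0,0\rangle$.

*Stage 3: check magnitudes.* Apply $\mathsf{pad}_1(0,1)\;\mathsf{Amp}\;\mathsf{pad}_1(0,-\sigma-1)$. The token survives exactly when $\sigma<\Lambda$, and still $L=0$.

*Stage 4: check the equations.* For each $j$ in turn, apply
$$\mathsf{Amp}\;\mathsf{pad}_1(u_j,0)\;\mathsf{pad}_{\rho_j}(-\ell_j(y),0).$$
This multiplies $R$ by a positive number and performs the update
$$L\ \mapsto\ \rho_j(\Lambda L+u_j)-\ell_j(y).$$
If $L\ge1$, the new value is at least $\Lambda-\sigma\ge1$. If $L=0$, the new value is $\rho_ju_j-\ell_j(y)$, and the token is lost if this is negative.

Consequently, the token finishes the four stages with $L=0$ exactly when $y\ge0$, $\sigma<\Lambda$, and every equation holds.

The right side of the rule is the left side followed by $\mathsf{pad}_1(-1,1)\,\mathsf{pad}_1(1,-1)$. These two pads preserve length and are always well-formed. They lose the token if $L=0$, and otherwise restore its position. So the two sides differ exactly when the token finishes with $L=0$.

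Property 2 now follows from Lemmas 5(a) and 1. Property 3 follows from Lemma 5(b) with $X=[1]$. In that case the left side is well-formed because the token survives. ∎

## 5 Verification of Single-Rate Rules

We now show that the second rate variable is necessary, even in a much larger language.

**Definition 3.** A rule is *single-rate* if it meets the following conditions.

1. Both sides are expression trees over input tensors and the operators of [1], excluding `iota` and the reductions (`reduce`, `dot` and the convolutions).
2. Elements are integers or Booleans. Element-wise operations are quantifier-free expressions of linear integer arithmetic with if-then-else.
3. Each rank class $c$ has an attribute variable $t_c$. Every rate on that class is an integer polynomial in $t_c$, given by its list of coefficients.
4. Input sizes are affine in the attribute variables. Attributes other than rates are affine in these variables and in operand sizes.
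5. The precondition is a Boolean combination of folds of quantifier-free linear formulas.

Substituting $q=p^k$ for any *fixed* $k$ makes the rules of Theorems 3 and 6 single-rate.

Let $\mathrm{PrA}[t]$ be linear integer arithmetic extended by the map $x\mapsto t\cdot x$ for one distinguished integer variable $t$. We use the following result of Mansutti and Starchak [10, Theorem 3]. *Deciding whether an existential $\mathrm{PrA}[t]$ formula is satisfiable for some value of $t$ is in NP.*

**Theorem 7.** *Validity of single-rate rules, over all ranks and sizes, is coNP-complete.*

*Proof.* Element-wise Boolean rules express propositional tautology, which gives hardness. We show that invalidity is in NP. Compatibility of axis names is a syntactic check, which we assume has been made.

*Columns.* Use the fixed bijections to number the axes of all aggregated axes in class $c$ by positions $1,\dots,r_c$. A *column* consists of the values, at one position, of all attribute variables and output indices of that class. A choice of ranks, attributes and output index is then a nonempty list of columns for each class. A class containing a `concat` axis has exactly one column.

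Compute the shape of each node bottom-up, and the index at which it is read top-down. Since the expressions are trees, each node is read at one index. Each coordinate of a shape or index is obtained from earlier values *in the same column*. The steps are affine operations, multiplication by a rate, and floor division by a rate. We let division by a nonpositive rate return zero.

Name all these values by fresh variables. For $\rho\ge1$, the equation $u=\lfloor x/\rho\rfloor$ is equivalent to $\rho u\le x<\rho u+\rho$. The new variables are therefore uniquely determined by a quantifier-free $\mathrm{PrA}[t_c]$ formula $\Delta_c$ of polynomial size.

*Interaction between columns.* By the operator semantics, each of the following is a Boolean combination of folds over these extended columns:

- the precondition, and well-formedness of either side;
- equality of the output shapes, and the output index being in range;
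- the branch conditions of `pad`, `concat` and dynamic update;
- for two leaves naming the same input, equality of their indices.

Only polynomially many folds occur. Given their truth values $\beta$ and a value $v_i$ for each leaf, let $\Psi(\beta,v)$ state two things. First, leaves that read the same input at the same index have equal values. Second, the precondition holds, the left side is well-formed, and one of three failures occurs: the right side is ill-formed, the shapes differ, or the index is in range and the output values differ. With a variable for each node's value, $\Psi$ is an existential linear formula of polynomial size.

The rule is invalid exactly when some $\beta$ is realized by lists of columns and $\Psi(\beta,\cdot)$ is satisfiable. Indeed, a counterexample supplies $\beta$ and $v$ once its inputs are extended arbitrarily to out-of-range indices. Conversely, the first part of $\Psi$ lets us store the $v_i$ in the inputs consistently. Out-of-range leaves do not matter, because a well-formed expression read in range never selects one.

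*Realizing $\beta$.* Let $\Gamma_c$ be the conjunction of $\Delta_c$ and the predicates of the true folds of class $c$. Let $g_1,\dots,g_h$ be the predicates of its false folds.

If $c$ has unrestricted rank, then $\beta$ is realizable on $c$ exactly when $\Gamma_c$ and each $\Gamma_c\wedge\neg g_i$ are *separately* satisfiable. Necessity is immediate. For sufficiency, take one column from each solution. If $c$ must have rank one, the condition is satisfiability of $\Gamma_c\wedge\bigwedge_i\neg g_i$.

Each of these polynomially many formulas involves a single multiplier. We guess $\beta$, together with NP certificates for these formulas and for $\Psi(\beta,\cdot)$. ∎

## 6 Discussion

*Proof Systems and Testing.* The valid rules of Theorem 3 are not recursively enumerable. Hence every sound verifier fails to prove some of them, as does every sound, recursively enumerable axiom system. There is also no analogue of the rank bound for rates. A computable bound on the least failing $p,q$ would let us decide validity by running the word on $[1]$ finitely many times.

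*Rate Variables vs Strided Operators.* Our chains use each rate many times. If a graph may share nodes and use `iota`, two strided nodes suffice for undecidability.

To see this, let $I_1=[0,\dots,n-1]$ and $I_\rho=\mathsf{slice}(0,n,\rho)(I_1)$ for $\rho\in\{p,q\}$, so that $I_\rho[u]=\rho u$. For each equation of Lemma 5, read $I_{\rho_j}[u_j]$ and $I_1[\ell_j(y)]$ with unit-length slices and compare them. Include the equations $y_i=y_i$, so that well-formedness forces $y\ge0$. Now rewrite the conjunction of all the comparisons to `false`. Since $n$ is arbitrary, this rule is valid exactly when the system has no solution.

*Combining the Two Restrictions.* Theorem 3 has no free offsets, and Theorem 6 needs only power-of-two rates. The words of Theorem 3 do not stay undecidable under both restrictions.

**Proposition 8.** *Given two words over $\{\mathsf A,\mathsf D,\mathsf S,\mathsf F,\mathsf H\}$ that begin with $\mathsf H$, it is decidable whether they agree for all power-of-two rates.*

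*Proof.* Say that an integer has *weight at most $w$* if it is a sum of at most $w$ terms $\pm2^e$ with $e\ge0$. Adding one increases the weight by at most one, and multiplying by $2^s$ does not increase it.

Floor division by $2^s$ does not increase it either. The terms with $e\ge s$ are shifted. The other $w'$ terms contribute an integer of absolute value at most $w'$. So in a word of length $w$, after the first letter, the numbers $L$, $R$ and the length minus one all have weight at most $w$.

On numbers of bounded weight, $x'=2^sx$ is definable from addition and $e\mapsto2^e$: guess the signs and exponents of $x$, and add $s$ to each exponent. Floor division and divisibility by $2^s$ are then definable as well.

The two words agree exactly when their outputs have equal length and the token is either lost in both or at the same position in both. This is a sentence about $(\mathbb N,+,e\mapsto2^e)$, whose first-order theory is decidable [14]. ∎

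## 7 Related Works

*Verification of Tensor Rewrites.* TASO [7] derives rewrites from operator axioms, and ATL [9] proves them in a proof assistant. TensorRight [1] is the closest work. It does not claim completeness, and our lower bounds do not bear on its soundness. The separation into columns in Theorem 7 reorganizes its argument for projecting counterexamples. We use it to isolate one multiplier per query, which yields a decision procedure.

*Parametric Presburger Arithmetic.* Arithmetic with one symbolic multiplier was analyzed by Bogart, Goodrick and Woods [3], and the NP bound we use is from [10]. Glivický and Pudlák [4] showed how two multipliers can simulate more. Bogart, Goodrick, Nguyen and Woods [2] extended this to any number by packing them into digits. Undecidability for general two-parameter formulas is implicit in these techniques, and we do not claim it as new.

Those constructions add and compare computed quantities, and they choose their multipliers freely. Theorem 3 dispenses with the first ability, and Lemma 5 with the second. Pheidas [13] proved undecidability for existential arithmetic with addition and the relation "$y=2^sx$ for some $s$", where each occurrence has its own shift. Lemma 5 needs two shifts in total.

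*Straight-Line Programs.* Ibarra and Leininger [5] proved that equivalence is decidable with one input and undecidable with two, for programs that may add, subtract, multiply and divide any computed values. Ibarra, Leininger and Moran [6] studied chains of multiplications and divisions by constants. Theorem 3 obtains undecidability with two registers that are never copied or combined.

*Diophantine Coding.* Reading a polynomial's value from one block of a power is a technique of Matiyasevich and Robinson [12] and Jones [8]. Lemma 2 adapts it so that all the data lie in one number and every check has the form of Definition 1.

## 8 Limitations and Future Work

As in [1], attributes are unbounded integers, and the lower bounds depend on this. The constructed rules are very large. They rule out a complete verifier, but they do not show that any rule now in XLA is hard.

Theorem 6 uses negative edge padding, which the semantics of [1] permits. Theorem 7 measures rules as trees, so a graph with sharing must first be unfolded. We do not know whether one rate variable remains decidable in the presence of sums and convolutions.

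## 9 Conclusion

Bounding ranks cannot by itself make tensor rewrite verification complete. With two rate variables, the rank-one obligation is undecidable for five elementary vector operations, and also for padding alone with power-of-two dilations. For single-rate rules, in contrast, validity at every rank and size is coNP-complete.

## A Proofs of Helper Lemmas

### A.1 Proof of Lemma 2

*Removing signs.* Let $f$ have $n-1\ge1$ variables. Write $f(-y)=f^+(y)-f^-(y)$, where $f^+$ and $f^-$ have nonnegative coefficients, and put
$$g=(1+y_n)^2+(f^++y_nf^-)^2=\sum_\alpha g_\alpha y^\alpha .$$
All $g_\alpha$ are nonnegative. For $x\in\mathbb N^n$, we have $g(-x)=0$ exactly when $x_n=1$ and $(x_1,\dots,x_{n-1})$ is a root of $f$. Let $\delta=\deg g$.

*Placing the data.* Put $e_i=(\delta+1)^{i-1}$ and $T=2(\delta+1)^n$. For $\alpha\in\mathbb N^n$ with $|\alpha|\le\delta$, let $e(\alpha)=\sum_i\alpha_ie_i$. These numbers are distinct and less than $T/2$, by uniqueness of base-$(\delta+1)$ expansions. Define
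$$V(Y)=-1+\sum_i x_iY^{e_i},\qquad C(Y)=-\sum_{|\alpha|\le\delta}g_\alpha\,\alpha!\,(\delta-|\alpha|)!\;Y^{T-e(\alpha)} .$$
In $V+C$, the coefficient at position $e_i$ is $x_i$. At every other position $j\le T$ it is $-c_j$, for a constant $c_j\ge0$ computable from $f$.

Expand $(V+C)^{\delta+1}$. Terms with no factor $C$ have degree at most $T/2$. Terms with two or more such factors have degree above $T$. Also,
$$V^\delta=(-1)^\delta\sum_{|\alpha|\le\delta}\frac{\delta!}{\alpha!\,(\delta-|\alpha|)!}\,(-x)^\alpha\, Y^{e(\alpha)} .$$
Writing $[Y^T]$ for the coefficient of $Y^T$, we obtain
$$[Y^T](V+C)^{\delta+1}=(\delta+1)\,[Y^T]\,CV^\delta=(-1)^{\delta+1}(\delta+1)!\;g(-x).\tag{4}$$

*The tests.* Put
$$K=\delta+(\delta+1)!\,g(1,\dots,1),\qquad W=(\delta+1)(K+T).$$
The set $\mathcal T$ consists of the following tests:

- $(1,\ We_i+1,\ W-1,\ 0)$ for each $i\le n$;
- $(1,\ Wj,\ K,\ c_j)$ and $(1,\ Wj+K,\ W-K,\ 0)$ for each $j\in\{0,\dots,T\}\setminus\{e_1,\dots,e_n\}$;
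- the final test $(\delta+1,\ WT,\ K,\ 0)$.

*Correctness.* Fix $b\ge2$, and let $M=b^K$ and $B=b^W$. Let $s_j$ be the $j$-th base-$B$ digit of $z$. The first group of tests says that $x_i:=s_{e_i}$ is less than $b$. The second says that $s_j=(-c_j)\bmod M$ at every other position $j\le T$. Assume that both groups are passed.

The polynomial $P=(\sum_{j\le T}s_jY^j)^{\delta+1}$ has nonnegative coefficients. Since $T+1\le b^T$, each is at most
$$P(1)<((T+1)M)^{\delta+1}\le B .$$
So its coefficients are the base-$B$ digits of $P(B)$. As $z^{\delta+1}\equiv P(B)\pmod{B^{T+1}}$, it follows that
$$\lfloor z^{\delta+1}/B^T\rfloor\equiv[Y^T]P\pmod B .$$

Now $M$ divides $B$, and $P\equiv(V+C)^{\delta+1}$ coefficientwise modulo $M$. By (4), the final test is passed exactly when $M$ divides $(\delta+1)!\,g(-x)$. But
$$|(\delta+1)!\,g(-x)|\le(\delta+1)!\,g(1,\dots,1)\,b^\delta<b^K=M .$$
So the final test is passed exactly when $g(-x)=0$. Since $e_1=1$, we also have $x_1=\mathrm{dig}_W(z)$. This proves (a).

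For (b), extend the root by $x_n=1<b$. Set $s_{e_i}=x_i$, and set $s_j=(-c_j)\bmod M$ at the other positions. Then $z=\sum_{j\le T}s_jB^j$ passes all the tests, and $z\ge s_0=M-1\ge1$. ∎

### A.2 Proof of Lemma 4

We first show that
$$(1+b)^{b^j}\equiv1+b^{j+1}\pmod{b^{j+2}}.\tag{5}$$
This is clear for $j=0$. Suppose $(1+b)^{b^j}=1+ub^{j+1}$ with $u\equiv1\pmod b$. Its $b$-th power is
$$1+ub^{j+2}+\tbinom b2u^2b^{2j+2}+(\text{a multiple of }b^{3j+3}).$$
Because $b$ is odd, it divides $\binom b2$. The last two terms therefore vanish modulo $b^{j+3}$, which proves (5).

Now use induction on $N$. For $N=0$, take $k=1$. Suppose that $k$ works for $N$. By (5), for every $d\ge0$,
$$(1+b)^{k+db^N}\equiv(1+b)^k+d\,b^{N+1}\pmod{b^{N+2}} .$$
Some $d\in\{0,\dots,b-1\}$ makes the right side congruent to $1+bz$. ∎
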